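# A Sharp Threshold for Spurious Minima of Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training loss of a two-layer denoising autoencoder with tied weights, a trained skip connection and a fixed number of analytic sigmoidal units. The data are $n$ samples of a $d$-dimensional Gaussian mixture with bounded means and well-conditioned covariances, each corrupted once. Near any non-degenerate, full-rank minimum of the population risk, we prove a sharp transition at $n_\star=\gamma d\sqrt{2\log d}$, with $\gamma$ explicit. Above $n_\star$ there is a single critical point. At $n=\kappa n_\star$ with $0<\kappa<1$ there are $\exp(d^{1-\kappa^2+o(1)})$ local minima, counted at resolution $1/d$. At every sufficiently large fixed ratio $\alpha=n/d$ there are at least $\exp(d^{1-\varepsilon})$ spurious minima, yet they fit in a set of expected diameter $e^{-\Omega(\alpha^2)}$. Averaging the loss over the noise removes them at $n=O(d)$. For one tanh unit and a symmetric isotropic binary mixture, the results cover all local minima and determine where gradient flow converges.

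## Introduction

Denoising networks [2] are the trained component of diffusion models [3], and their training loss is not convex. Cui and Zdeborová [1] used the replica method to predict the test error of the *global* minimizer of this loss for a narrow denoising autoencoder (DAE), with $n$ proportional to $d$. Networks trained by a local method matched the prediction. They took this as a sign that the landscape is benign in some sense, and left the question open.

We answer it for large $n/d$. The literal statement is false: no constant ratio $n/d$, however large, removes the spurious minima. A weaker statement is true, and in the main example of [1] it explains why local training reaches nearly the test error of the global minimizer.

### Main contributions

The first three results hold for any fixed width and number of clusters, under Assumptions II.1 and II.2. They concern a ball of constant radius around a non-degenerate, full-rank population minimum.

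- We find the sample size $n_\star=\gamma d\sqrt{2\log d}$ at which the spurious minima disappear, including the constant. Below it, we find the exponents of their number and of their spread.
- At every large fixed $\alpha=n/d$ there are at least $\exp(d^{1-\varepsilon})$ spurious minima. The expected diameter of the critical set is smaller than any power of $1/\alpha$.
- These minima are due to freezing one noise draw per sample. The noise-averaged loss has a single critical point in the ball once $n\ge Cd$.
- For one tanh unit and a symmetric isotropic binary mixture, we prove the global version at every noise level and separation, again for large $\alpha$. Above $n_\star$, gradient flow finds a global minimum from almost every initialization.

### Related works

*Landscapes of autoencoders* – Linear autoencoders are analyzed in [4–6]. Replica computations for non-linear or masked autoencoders appear in [1, 7, 8], the last of which studies the resampling of masks. Shah, Chen and Klivans [9] show that gradient descent on a denoising objective, run at two noise levels, learns a mixture of two Gaussians. Their guarantee concerns estimation, whereas ours concerns the critical points of the empirical loss.

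*Empirical landscapes in high dimension* – Mei, Bai and Montanari [10] transfer the population landscape to the sample when $n\gtrsim d\log d$, for losses with sub-Gaussian gradients. The Kac–Rice method bounds the expected number of minima when $n\asymp d$ [11, 12]. With it, Montanari and Saeed [13] give conditions under which all local minima of a single-index loss share the same asymptotics at large constant $\alpha$. They assume bounded second derivatives. The proof of the replica formula for non-convex generalized linear models in [14] assumes a weakly convex loss. The DAE loss has none of these three properties.

The closest idea to ours is due to Liu, Wang and Wu [15]. They show that one extreme sample destroys local convexity in phase retrieval when $n=o(d\log d)$. Negative curvature alone does not produce a second minimum, and most of our work goes into constructing minima and counting them with high probability. For non-smooth losses, a different source of spurious minima is described in [16].

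Our proofs use the cavity and leave-one-out methods [17, 18], an interpolation in the style of Maurey and Pisier [19], and standard concentration inequalities [20].

## I. Setting

**Data model.** Clean samples are drawn from $\sum_{k\le K}\pi_k\,\mathsf N(\mu_k,\Sigma_k)$ on $\mathbb R^d$. Each is corrupted once, independently:
$$\tilde x=ax+\sqrt\Delta\,\xi,\qquad a=\sqrt{1-\Delta},\qquad \xi\sim\mathsf N(0,I_d).$$
We write $|\cdot|$ for Euclidean and Frobenius norms.

**DAE model.** The network is $f_{b,U}(\tilde x)=b\tilde x+U^\top\sigma(U\tilde x)$, with $b\in\mathbb R$ and $U\in\mathbb R^{p\times d}$. In the notation of [1], $U=w/\sqrt d$. Both $b$ and $U$ are trained on
$$\hat{\mathcal R}(b,U)=\sum_{i=1}^n|x_i-f_{b,U}(\tilde x_i)|^2+\frac{\lambda d}2|U|^2 .$$

Let $\bar s=d^{-1}\sum_k\pi_k\operatorname{tr}\Sigma_k$, and let $b_0=a\bar s/(a^2\bar s+\Delta)$ be the limiting skip strength found in [1]. Put $r=x-b_0\tilde x$ and $X=(\tilde x,r)\in\mathbb R^{d\times2}$. The *fields* of a sample are
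$$\zeta=(h,y)=UX=(U\tilde x,Ur)\in\mathbb R^{2p}.$$
Up to a constant, the test error at $b=b_0$ is the population risk
$$\mathcal R(U)=\mathbb E\,\ell(U),\qquad \ell(U)=|U^\top\sigma(h)|^2-2\,y\cdot\sigma(h).$$

**Landscape metrics.** Given a ball $\mathcal B\subset\mathbb R^{p\times d}$, let $\mathcal C$ be the set of $U\in\mathcal B$ such that $(b,U)$ is a critical point of $\hat{\mathcal R}$ for some $b$. This $b$ is unique. Let $\mathcal N$ be the largest number of local minima whose weights lie in $\mathcal B$ at mutual distances at least $1/d$. A local minimum is *spurious* if it is not global.

**High-dimensional limit.** We let $d\to\infty$ with $p$, $K$, $\pi_k>0$, $\Delta\in(0,1)$ and $\lambda\ge0$ fixed. The ratio $\alpha=n/d$ may grow. "With high probability" (w.h.p.) means with probability tending to one.

## II. The landscape transition for DAEs

**Assumption II.1.** The activation $\sigma$ is bounded and real-analytic, $\sigma'$ is positive and even, and $(1+|h|)(\sigma'(h)+|\sigma''(h)|)$ is bounded. Moreover $|\mu_k|\le C$ and $C^{-1}I\preceq\Sigma_k\preceq CI$.

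This allows tanh, erf, arctan and the logistic function. The covariances need not commute.

**Assumption II.2.** $U_\star$ is a critical point of $\mathcal R$ with $C^{-1}I\preceq U_\star U_\star^\top\preceq CI$ and $H:=\nabla^2\mathcal R(U_\star)\succeq C^{-1}I$. The following limits exist, as they always do along a subsequence:
$$\Omega_k=\lim\operatorname{Cov}(U_\star X\mid k),\qquad t^\top V_kt=\lim\frac1d\,\mathbb E\big[\langle t\tilde x^\top,H^{-1}(t\tilde x^\top)\rangle\mid k\big]\quad(t\in\mathbb R^p).$$

The matrices $\Omega_k$ and $V_k$ are positive definite. Define
$$\Gamma_k(h,y)=2\|\sigma''\|_\infty\,\lambda_{\max}\Big(V_k^{1/2}\operatorname{diag}\big(|y_j|\mathbf 1_{h_j=0}\big)V_k^{1/2}\Big),$$
$$\gamma=\max_k\ \max\{\Gamma_k(\zeta):\zeta^\top\Omega_k^{-1}\zeta\le1\},\qquad \alpha_\star=\gamma\sqrt{2\log d}.\tag{1}$$
The maximum is attained because $\Gamma_k$ is upper semicontinuous. For $p=1$ it reads $\gamma=2\|\sigma''\|_\infty\max_kV_k\operatorname{Var}(y\mid h,k)^{1/2}$.

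**Theorem II.3 (Sharp threshold and number of minima).** *Under Assumptions II.1 and II.2 there is a ball $\mathcal B$ centred at $U_\star$, of radius independent of $d$, such that the following hold for every $\varepsilon\in(0,1)$.*

*(i) If $\liminf\alpha/\alpha_\star>1$, then w.h.p. $\mathcal C$ is a single point, and it is a non-degenerate local minimum.*

*(ii) If $\alpha\to\infty$ and $\alpha/\alpha_\star\to\kappa\in[0,1)$, then w.h.p.*
$$\exp(d^{1-\kappa^2-\varepsilon})\le\mathcal N\le\exp(d^{1-\kappa^2+\varepsilon}),\qquad d^{-\kappa^2/2-\varepsilon}\le\operatorname{diam}\mathcal C\le d^{-\kappa^2/2+\varepsilon}.$$

*(iii) There is $\alpha_0(\varepsilon)$ such that, if $n/d$ tends to a finite $\alpha\ge\alpha_0$, then $\mathcal N\ge\exp(d^{1-\varepsilon})$ w.h.p., and*
$$\limsup_{d\to\infty}\mathbb E\operatorname{diam}\mathcal C\le\exp\Big(-(1-\varepsilon)\frac{\alpha^2}{4\gamma^2}\Big).$$

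*The lower bounds on $\mathcal N$ still hold if only spurious minima are counted.*

The proof is in Appendices A–C.

**Example 1: Isotropic binary mixture.** This is the running example of [1]: $p=1$, $\sigma=\tanh$, and two equally likely clusters $\mathsf N(\pm\mu,s^2I)$, with $|\mu|,s>0$ fixed. Put $\nu^2=a^2s^2+\Delta$ and $\psi(h)=\sigma(h)+h\sigma'(h)$. Let $h=t(a|\mu|+\nu g)$ with $g\sim\mathsf N(0,1)$. We show that
$$t\,\mathbb E[\sigma(h)\psi(h)]=\frac{\Delta|\mu|}{\nu^2}\,\mathbb E\,\psi(h)$$
has a unique root $t_\star>0$, and that $u_\star=t_\star\mu/|\mu|$ satisfies Assumption II.2. With $h$ taken at $t_\star$,
$$\gamma=\frac{8\,s\nu\sqrt\Delta\;t_\star}{3\sqrt3\;c_\perp},\qquad c_\perp=\mathbb E[(1+g^2)\sigma(h)^2]-2\Delta|\mu|t_\star\,\mathbb E\,\sigma''(h).\tag{2}$$

**Corollary II.4 (Global landscape).** *In Example 1 there is a constant $\alpha_0$ such that the following hold w.h.p. whenever $\alpha\ge\alpha_0$.*

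*(a) Every critical point with positive semidefinite Hessian has weights in $\mathcal C\cup(-\mathcal C)$. Thus Theorem II.3 describes all local minima, up to sign.*

*(b) From Lebesgue-almost every initialization, gradient flow on $\hat{\mathcal R}$ converges to such a point. Its test error is within $C\operatorname{diam}\mathcal C+o(1)$ of that of any global minimizer.*

*(c) If $\liminf\alpha/\alpha_\star>1$, these points are exactly the two global minima.*

**Example 2: Several units.** Assumption II.2 can be met at every width. Take $\sigma=\tanh$ and $2^p$ equally likely clusters with covariance $s^2I$ and means $ME^\top\tau$, where $\tau\in\{\pm1\}^p$ and $EE^\top=I_p$. Consider the unit ball around $U^\circ=\Delta ME/\nu^2$. There $\tau_jh_j\ge cM^2$ for all $j$, except with probability $e^{-cM^2}$. So $\mathcal R$ differs from $|U-U^\circ|^2+\text{const}$ by $O(e^{-c'M^2})$ in $C^2$, and for large $M$ it has a non-degenerate minimum of full rank.

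## III. The role of the frozen noise

**Bistable samples.** Here is the heuristic behind (1). Moving the preactivations of one sample from $\bar h$ to $h$ costs the other samples about $\frac\alpha2(h-\bar h)^\top V_k^{-1}(h-\bar h)$. The sample itself contributes $-2y\cdot\sigma(h)$. When $|y|$ is of order $\alpha$, the sum can have two wells, and $\Gamma_k$ measures this instability.

The residual field $y$ is Gaussian, so about $ne^{-\alpha^2/2\gamma^2}$ samples are bistable. Most ways of choosing a well for each give a local minimum. The last bistable sample disappears at $\alpha_\star$.

**Resampling the noise.** Bistability needs $y_j$ to be large while $h_j$ stays bounded. This happens only when the noise draw nearly cancels a large projection of the clean sample. Averaging over the noise suppresses such events.

**Proposition III.1.** *Replace $\hat{\mathcal R}$ by its expectation over $\xi_1,\dots,\xi_n$, keeping the clean samples fixed. Under Assumptions II.1 and II.2 there is a constant $\alpha_0$ such that, for all $\alpha\ge\alpha_0$, w.h.p. this loss has exactly one critical point with weights in $\mathcal B$, a non-degenerate local minimum. In Example 1 it has no spurious minimum anywhere.*

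**Consequences for training.** In Example 1, at large fixed $\alpha$, the test errors of gradient flow and of the global minimizer differ by $e^{-\Omega(\alpha^2)}$, outside an event of limiting probability $e^{-\Omega(\alpha^2)}$. Agreement between a trained network and a formula for the global minimum is therefore compatible with a very large number of local minima.

## Conclusion

Near a non-degenerate, full-rank population minimum, a narrow sigmoidal DAE with frozen noise loses its spurious minima at $n=\gamma d\sqrt{2\log d}$. Below this size, and for large $n/d$, they are numerous but tightly clustered.

Our constant $\alpha_0$ is not explicit, so we do not cover small ratios such as the $\alpha=1$ used in the experiments of [1]. We also do not decide whether the replica formula of [1] is exact. Untied weights and the global landscape for general mixtures are not treated.

## Appendix A: A convex truncation of the loss

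Constants $C,c>0$ do not depend on $d$ or $\alpha$. "Large $\alpha$" means $\alpha\ge\alpha_0$, where $\alpha_0$ is chosen after all auxiliary parameters and does not depend on $d$. The dimension is taken large last.

### 1. Labels and skip connection

Condition on the cluster labels $k_i$. W.h.p. their frequencies are within $d^{1/4}n^{-1/2}$ of the $\pi_k$. From now on we use these frequencies in the definitions of $b_0$ and $\mathcal R$. This leaves $\Omega_k,V_k$ unchanged and gives $|\nabla\mathcal R(U_\star)|=o(\alpha^{-1/2})$ and $\nabla^2\mathcal R(U_\star)=H+o(1)$.

Completing the square in $b$ gives
$$\hat{\mathcal R}=\text{const}+F(U)+\mathcal E(U)+(b-b(U))^2\sum_i|\tilde x_i|^2,\qquad F=\sum_i\ell_i+\frac{\lambda d}2|U|^2,$$
where
$$b(U)-b_0=\frac{\sum_i(r_i\cdot\tilde x_i-h_i\cdot\sigma(h_i))}{\sum_i|\tilde x_i|^2},\qquad \mathcal E=-(b(U)-b_0)^2\sum_i|\tilde x_i|^2.$$
So it suffices to study $F+\mathcal E$.

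By the choice of $b_0$, the sum $\sum r_i\cdot\tilde x_i$ has mean $O(n)$ and variance $O(nd)$. W.h.p. $\sum|\tilde x_i|^2\asymp nd$, and $\sum h_i\cdot\sigma(h_i)$ has $C^2$ norm $O(n)$ on bounded sets by Lemma A.1(a) below. Put $\omega=\log\log d$. Then w.h.p., on bounded sets,
$$|b(U)-b_0|\le C\omega/d,\qquad\|\mathcal E\|_{C^2}\le C\alpha\omega=o(n).\tag{3}$$

### 2. Uniform Gaussian estimates

**Lemma A.1.** *Fix $\varepsilon>0$. For large $\alpha$, each of the following holds with probability $1-O(e^{-cd})$.*

*(a) For all nonempty $S\subset[n]$ and all $v\in\mathbb R^{p\times d}$,*
$$\sum_{i\in S}|vX_i|^2\le C\big(d+|S|\log(en/|S|)\big)|v|^2.$$

*(b) For all $S$ with $|S|\le d\alpha^{-1/3}$ and all $v$,*
$$\sum_{i\in S}(v\tilde x_i)^\top V_{k_i}^{-1}(v\tilde x_i)\le(1+\varepsilon)\,d\,\langle v,Hv\rangle.$$

*(c) Let $\phi(z,q)$ be a fixed continuous function with $|\phi|\le C(1+|z|^2)$ for bounded $q$. Then $n^{-1}\sum_i\phi(WX_i,WW^\top)$ is within $\varepsilon$ of its mean, uniformly over $W\in\mathbb R^{2p\times d}$ in a ball of fixed radius.*

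*Proof.* (a) The matrix formed by the samples in $S$ has operator norm at most $C(\sqrt d+\sqrt{|S|}+t)$ with probability $1-e^{-t^2}$. Take $t^2=d+2|S|\log(en/|S|)$ and sum over $S$.

(b) By duality we must bound $|H^{-1/2}\sum_{i\in S}V_{k_i}^{-1/2}t_i\tilde x_i^\top|^2$ over unit vectors $(t_i)$. For fixed $S$ and $(t_i)$ this is the squared norm of a Gaussian vector. That vector has covariance of norm $O(1)$ and trace $d(1+o(1))$, and mean of norm $O(\sqrt{|S|})$. So the bound with $\varepsilon/2$ fails with probability at most $e^{-c\varepsilon^2d}$. The sets $S$, together with fine nets of the unit spheres, number at most $\exp(C_\varepsilon d\alpha^{-1/3}\log\alpha)$.

(c) For bounded Lipschitz $\phi$, and for $\phi=|z|^2$, apply Bernstein's inequality on a net of size $e^{C_\varepsilon d}$ and extend using (a) with $S=[n]$. A general $\phi$ differs from a bounded Lipschitz function by at most $\varepsilon/8+C(|z|^2-\min(|z|^2,M))$. The last term is covered by the two cases just treated, and its mean is uniformly small for large $M$. ∎

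For unit $v$, the quantity $\nabla^2\mathcal R(U)[v,v]$ is a fixed continuous function of finitely many bounded means, covariances and inner products. Hence $\nabla^2\mathcal R$ is equicontinuous, uniformly in $d$. Choose the closed ball $\mathcal B$ so that $\nabla^2\mathcal R\succeq H/2$ on it, and let $\mathcal B_R$ be the concentric ball of a smaller fixed radius $R$.

Apply Lemma A.1(c) to $\langle\nabla\ell(U),v\rangle$. For large $\alpha$ it makes $\nabla(F+\mathcal E)/n$ uniformly close to $\nabla\mathcal R$. So $F+\mathcal E$ increases radially on $\mathcal B\setminus\mathcal B_{R/2}$, and
$$\emptyset\ne\mathcal C\subset\mathcal B_{R/2}.\tag{4}$$

### 3. Truncation

Let $\|\zeta\|_k=\gamma(\zeta^\top\Omega_k^{-1}\zeta)^{1/2}$, so that $\Gamma_k\le\|\cdot\|_k$. Fix $0<\theta_0<\theta_1<\theta<1$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\theta_1]$ and to $0$ on $[\theta,\infty)$. Define $\tilde F$ as $F$, with $\ell_i$ replaced by
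$$\tilde\ell_i=|U^\top\sigma(h_i)|^2-2\chi_i\;y_i\cdot\sigma(h_i),\qquad\chi_i=\chi(\|\zeta_i\|_{k_i}/\alpha).$$

**Lemma A.2.** *Fix $\varepsilon>0$. For small $R$ and large $\alpha$, with probability $1-O(e^{-cd})$,*
$$(1-\theta-\varepsilon)\,nH\preceq\nabla^2\tilde F\preceq(1+\theta+\varepsilon)\,nH\quad\text{on }\mathcal B_R.$$
*The same holds with any one given sample deleted.*

*Proof.* Let $|v|=1$. The $\zeta$-derivatives of $\chi_i$ are $O(1/\alpha)$ and vanish unless $|\zeta_i|\asymp\alpha$. Therefore
$$\nabla^2\tilde\ell_i[v,v]=-2\chi_i\sum_jy_{ij}\sigma''(h_{ij})(v\tilde x_i)_j^2+O(1+|vX_i|^2).\tag{5}$$
By Lemma A.1(a), $\sum|\zeta_i|^2\le Cn$, so at most $Cn/t^2$ samples have $|\zeta_i|>t$. Applying (a) to this set gives, for $t\ge2$,
$$\frac1n\sum_{|\zeta_i|>t}(1+|vX_i|^2)\le C(\alpha^{-1}+t^{-3/2}).\tag{6}$$

Take a continuous weight equal to $1$ on $\{|\zeta|\le M\}$ and to $0$ on $\{|\zeta|\ge2M\}$. By Lemma A.1(c), the weighted average of the left side of (5) is arbitrarily close to $\langle v,Hv\rangle$ when $M$ is large, $R$ small and $\alpha$ large.

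It remains to bound the samples with $|\zeta_i|>M$. The $O(\cdot)$ terms are small by (6). Integrating (6) over $t$, the first term of (5) contributes at most $C(\alpha^{-1/4}+M^{-1/2})$ over the range $M<|\zeta_i|\le\alpha^{3/4}$.

At most $Cd\alpha^{-1/2}$ samples are left. For large $\alpha$,
$$\|\zeta\|_k\le\theta\alpha\quad\Longrightarrow\quad2\operatorname{diag}|y_j\sigma''(h_j)|\preceq(\theta+\varepsilon/4)\,\alpha V_k^{-1}.$$
Indeed, take a sequence of counterexamples with $\alpha\to\infty$ and $\zeta/\alpha\to\zeta^\circ$. Then $\sigma''(h_j)\to0$ whenever $h^\circ_j\neq0$, which contradicts $\Gamma_k(\zeta^\circ)\le\theta$. By Lemma A.1(b), these last samples contribute at most $(\theta+\varepsilon/2)\langle v,Hv\rangle$ in absolute value.

The regularizer contributes $\lambda/\alpha$. Deleting a sample changes nothing in the argument. ∎

Define
$$S(U)=\{i:\|\zeta_i(U)\|_{k_i}>\theta_1\alpha\},\qquad T(U)=\sum_i|\zeta_i(U)|^2\,\mathbf 1\{\|\zeta_i(U)\|_{k_i}>\theta_0\alpha\}.$$

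**Lemma A.3.** *On the event of Lemma A.1(a), for all $U,U'\in\mathcal B$ and $A\subset[n]$,*
$$\frac cd\Big|\sum_{i\in A}\nabla(\ell_i-\tilde\ell_i)(U)\Big|^2\le\sum_{i\in S(U)}|\zeta_i(U)|^2\le C\big(d|U-U'|^2+T(U')\big).$$

*Proof.* We have $|S(U)|\le Cn/\alpha^2$, so (a) holds on $S(U)$ with factor $Cd$. Also $\nabla(\ell_i-\tilde\ell_i)=t_iX_i^\top$, where $|t_i|\le C|\zeta_i|$ and $t_i=0$ off $S(U)$. This gives the first inequality. For the second, if $i\in S(U)$ does not contribute to $T(U')$, then $|\zeta_i(U)|\le C|(U-U')X_i|$. For the other $i$, use the triangle inequality. ∎

## Appendix B: Uniqueness and upper bounds in Theorem II.3

Take $\theta_0$ close to $1$, and work on the event $\mathcal G_0$ where Lemmas A.1(a) and A.2 hold, with $\theta+\varepsilon<1$. There $\tilde F$ is $cn$-strongly convex on $\mathcal B_R$. Let $\tilde U$ be its minimizer on $\mathcal B_R$ and let $T=T(\tilde U)$.

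Let $\tilde U^{(i)}$ minimize $\tilde F-\tilde\ell_i$ on $\mathcal B_R$. Strong convexity gives $|\tilde U-\tilde U^{(i)}|\le C|\nabla\tilde\ell_i(\tilde U^{(i)})|/n$. Since $|X_i|^2\le C(d+\log n)$,
$$|\zeta_i(\tilde U)-\zeta_i(\tilde U^{(i)})|\le C\frac{\log\alpha}\alpha\big(1+|\zeta_i(\tilde U^{(i)})|\big).$$
Given the other samples, $\zeta_i(\tilde U^{(i)})$ is Gaussian with bounded mean and covariance at most $(1+CR)\Omega_{k_i}$. For any $\eta>0$ we can thus choose $\theta_0$, then $R$, then $\alpha_0$, so that
$$\mathbb E[T\mathbf 1_{\mathcal G_0}]\le n\exp\big(-(1-\eta)\alpha^2/2\gamma^2\big).\tag{7}$$

Let $U\in\mathcal C$. By (3), (4) and Lemma A.3,
$$cn|U-\tilde U|\le|\nabla\tilde F(U)|\le Cd|U-\tilde U|+C\sqrt{dT}+C\alpha\omega.$$
For large $\alpha$ this gives
$$|U-\tilde U|\le\sqrt{T/n}+C\omega/d.\tag{8}$$
With (7), this proves the upper bounds on the diameter in (ii) and (iii).

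In case (i), the right side of (7) tends to $0$ for small $\eta$. Since $T$ is either $0$ or at least $c\alpha^2$, w.h.p. $T=0$. Then $\mathcal C$ lies within $C\omega/d$ of $\tilde U$. At this distance all fields move by $o(\alpha)$, so $F=\tilde F$ there and $F+\mathcal E$ is strongly convex. This proves (i).

For the count, Lemma A.3 and (8) give $|S(U)|\le C(T+1)$ for $U\in\mathcal C$. Moreover
$$\nabla(\tilde F+\mathcal E)(U)=-\sum_{i\in S(U)}t_iX_i^\top,\qquad|t_i|\le C\sqrt n.$$
Record $S(U)$ and the $t_i$ to precision $n^{-2}$. There are at most $n^{C(T+1)}$ records. By strong convexity, two critical points with the same record are less than $1/d$ apart. So $\log\mathcal N\le C(T+1)\log n$, and (7) gives the upper bound in (ii). ∎

## Appendix C: Construction of the spurious minima

Here $\alpha_0\le\alpha\le\alpha_\star$ and $\Lambda=\sqrt{\log d}$. We confine each bistable sample to a prescribed well, minimize, and show that no constraint is active. The difficulty is that the rest of the loss is itself non-convex. Lemma C.1 deals with this.

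Fix a small $\varepsilon$ and truncate with $\theta=\varepsilon^2$, so that $\|\nabla^2\tilde F/n-H\|\le C\varepsilon^2$ on $\mathcal B_R$. Constants depend on $\varepsilon$ only when written $C_\varepsilon$. Apart from (3), every estimate in Sections 1–5 holds with probability $1-O(n^{-3})$.

### 1. A reference point

Reserve a set $J$ of $m=\lfloor d/\sqrt\alpha\rfloor$ samples from one cluster $k$. Let $U_0$ minimize $\tilde F-\sum_{j\in J}\tilde\ell_j$ on $\mathcal B_R$. Given the other samples, the fields $\zeta_j(U_0)$, $j\in J$, are i.i.d. Gaussian with bounded mean and covariance between $cI$ and $CI$.

Put $D=\sum_{j\in J}\nabla\ell_j(U_0)$. Lemma A.1(a) gives $|D|\le C\sqrt{dm}$, and the truncated analogue satisfies $|\tilde D|\le C_\varepsilon\sqrt{dm}$. Bernstein's inequality gives $T(U_\star)\le d/\alpha$ and, applied on a net, $|\nabla F(U_\star)|\le C\sqrt{nd}$. By Lemma A.3 and strong convexity, $|U_0-U_\star|\le C\alpha^{-1/2}$. So $U_0$ is interior and $\nabla\tilde F(U_0)=\tilde D$.

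Let $U_1=U_0-H^{-1}D/n$. Choose $\varrho=C_1\alpha^{-5/4}$ with $|U_1-U_0|\le\varrho/4$, and let $\mathcal B'$ be the closed ball of radius $\varrho$ around $U_0$. Lemma A.3 with $U'=U_\star$ gives, on $\mathcal B'$,
$$\sum_{j\in S(U)}|\zeta_j(U)|^2\le C_\varepsilon d/\alpha.\tag{9}$$
It also bounds $|\nabla(F-\tilde F)|$ and $|D-\tilde D|$ by $C_\varepsilon n\alpha^{-3/2}\le\varepsilon^2n\varrho$. A Taylor expansion of $\tilde F$ now yields
$$F(U)=\text{const}+\frac n2\langle U-U_1,H(U-U_1)\rangle+O(\varepsilon^2n\varrho^2)\quad\text{on }\mathcal B'.\tag{10}$$

### 2. Constraints

In Sections 4 and 5 we choose a deterministic set $\mathcal T\subset\mathbb R^{2p}$ and two fixed closed sets $B_\pm\subset\mathbb R^p$. Let $I=\{j\in J:\zeta_j(U_0)\in\mathcal T\}$. In both cases $|I|\le d^{1-c'}$ for some $c'>0$. For a fixed $\tau\in\{\pm\}^J$, put
$$\mathcal U=\{U\in\mathcal B':h_j(U)\in B_{\tau_j}\text{ for all }j\in I\}.$$
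Let $\mathcal U_i$ be the same set without the constraint on sample $i$.

For $j\in J$, the matrix $D-\nabla\ell_j(U_0)$ is independent of $X_j$, so $|h_j(U_1)|\le C\log n$. The Gram matrix of $(\tilde x_j)_{j\in J}$ has smallest eigenvalue at least $cd$. Hence $\mathcal U$ contains a point within $C\sqrt{|I|/d}\,\log n=o(\varrho)$ of $U_1$. By (10) we obtain:

> **(L)** If a function of oscillation at most $n^{2/3}$ is added to $F$, every minimizer of the sum over $\mathcal U$ or $\mathcal U_i$ lies within $C\varepsilon\varrho\le\varrho/4$ of $U_1$.

### 3. The cost of moving one sample

Fix $i\in J$ and write $\bar X_i=X_i-\mathbb EX_i$. Define
$$F_i=F-\ell_i,\qquad Q(U)=F_i(U)-\min_{\mathcal U_i}F_i,\qquad\delta(U)=(U-U_0)X_i.$$
For $t\in\mathbb R^{p\times2}$ let $\langle t,\bar Vt\rangle=d^{-1}\mathbb E\langle tX_i^\top,H^{-1}(tX_i^\top)\rangle$. Then $\bar V$ has eigenvalues in $[c,C]$, and its $h$-block tends to $V_k$.

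Let $\Pi$ be the projection of $\mathbb R^d$ orthogonal to $\{\tilde x_j:j\in I\setminus i\}$, and put
$$v(t)=n^{-1}H^{-1}(t\bar X_i^\top)\,\Pi.$$
Moving along $v(t)$ does not change $h_j$ for $j\in I\setminus i$, and $|v(t)|\le C|t|\sqrt d/n$.

**Lemma C.1.** *Given $M,\eta>0$, take $\varepsilon$ small and then $\alpha_0$ large. For all $|t|\le M\Lambda$:*

*(a) For every $U\in\mathcal U_i$,*
$$Q(U)\ge\langle t,\delta(U)\rangle-\frac{\langle t,\bar Vt\rangle}{2\alpha}-\eta\Lambda|\delta(U)|-\eta\frac{\Lambda^2}\alpha.$$

*(b) $|v(t)X_i-\bar Vt/\alpha|\le\eta|t|/\alpha$, and $\nabla^2F_i[v(t),v(t)]\le(1+\eta)\langle t,\bar Vt\rangle/\alpha$ on $\mathcal B'$.*

*(c) Some $U(t)\in\mathcal U_i$ has $|\delta(U(t))-\bar Vt/\alpha|\le\eta\Lambda/\alpha$ and $Q(U(t))\le(1+\eta)\langle t,\bar Vt\rangle/2\alpha$.*

*Proof of (a).* By a finite net it suffices to treat one deterministic $t$. The idea is that the reserved samples already exert a large Gaussian force on $U$, and the force exerted by sample $i$ is a small perturbation of it.

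*Isolating the force.* Let $P$ be the projection orthogonal to the rows of $U_0$. Given $U_0$, put $z_j=r_j-\mathbb E[r_j\mid\tilde x_j,U_0r_j]$ for $j\in J\setminus i$. These vectors are i.i.d., independent of the conditioning variables, with covariance between $cP$ and $CP$.

Let $Z$ and $\Phi(U)$ be the matrices with rows $z_j$ and $\sigma(h_j(U))$, and put $\Phi_0=\Phi(U_0)$. As $\sigma$ is strictly increasing, $\Phi_0^\top\Phi_0$ has eigenvalues in $[cm,Cm]$. Put $G=2\Phi_0^\top Z$.

Let $\mathcal F$ be generated by the samples outside $J$, the pairs $(\tilde x_j,U_0r_j)$ for $j\in J\setminus i$, and the part of $Z$ orthogonal to the columns of $\Phi_0$. Given $\mathcal F$, the matrix $G$ is centred Gaussian on $\{v:vP=v\}$, and its covariance $\mathsf C$ has eigenvalues in $[cm,Cm]$. The loss is affine in each $r_j$, so
$$F_i(U)=F^\circ(U)-\langle G,\Psi(U)\rangle,\qquad\Psi(U)=\mathsf A(U)(U-U_0)P,$$
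where $\mathsf A(U)=(\Phi_0^\top\Phi_0)^{-1}\Phi_0^\top\Phi(U)$. Here $F^\circ$, $\Psi$ and $\mathcal U_i$ are $\mathcal F$-measurable. On $\mathcal B'$, the matrix $\mathsf A$ is within $C\varrho\sqrt{d/m}\le C/\alpha$ of the identity, so $|\Psi|\le2\varrho$.

*Interpolation.* Let $G'=t\bar X_i^\top P$. Given $\mathcal F$, it is centred Gaussian and independent of $G$, with covariance $\mathsf C'$ of norm at most $C|t|^2$. Define the convex function $f(G)=\max_{\mathcal U_i}(\langle G,\Psi\rangle-F^\circ)$. Let $U^u$ be a maximizer at $G+uG'$, chosen as a measurable function of $\mathcal F$ and $G+uG'$. Then
$$f(G+G')-f(G)=\int_0^1\langle\Psi(U^u),G'\rangle\,du.$$
Split $G'$ into its conditional mean given $(\mathcal F,G+uG')$ and a remainder.

Paired with $\Psi(U^u)$, the remainder is conditionally a centred Gaussian of variance at most $C\varrho^2|t|^2$. By Jensen's inequality its integral is sub-Gaussian with the same constant. It is therefore $O(\varrho|t|\Lambda)$.

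Uniformly in $u$, the conditional mean is
$$u\,\mathsf C'(\mathsf C+u^2\mathsf C')^{-1}(G+uG')=uY+O(n^{-1/3}),\qquad Y=\mathsf C'\mathsf C^{-1}G,$$
and $|Y|\le C|t|^2\sqrt{d/m}\le C|t|^2\alpha^{1/4}$.

The point $U^u$ minimizes $F-\ell_i-u\langle G',\Psi\rangle$ over $\mathcal U_i$. By (L), $\Psi(U^u)=(U_1-U_0)P+O(\varepsilon\varrho)$. Paired with $Y$, this error is $O(\varepsilon|t|^2/\alpha)$. Next,
$$U_1-U_0=H^{-1}(G+G^\circ)/n+O(n^{-1/3}),$$
where $G^\circ=\nabla\ell_i(U_0)-D-G$ is $\mathcal F$-measurable and $|G^\circ|\le Cn$. The Hanson–Wright inequality gives
$$\frac1n\langle H^{-1}(G+G^\circ),Y\rangle=\frac1n\operatorname{tr}(H^{-1}\mathsf C')+o(1)=\frac{\langle t,\bar Vt\rangle}\alpha+o(1).$$
Integrating over $u$,
$$f(G+G')-f(G)\le\frac{\langle t,\bar Vt\rangle}{2\alpha}+C\varepsilon\frac{|t|^2}\alpha+C\varrho|t|\Lambda+o(1).$$

*Conclusion.* By the definition of $f$, every $U\in\mathcal U_i$ satisfies
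$$Q(U)\ge\langle G',\Psi(U)\rangle-\big(f(G+G')-f(G)\big).$$
As $P$ has corank $p$, we have $|X_i-P\bar X_i|\le C\Lambda$. Hence
$$\langle G',\Psi(U)\rangle=\langle t,\delta(U)\rangle+O\big(|t||\delta(U)|/\alpha+\varrho|t|\Lambda\big).$$
Since $\alpha\varrho=C_1\alpha^{-1/4}$ is small, (a) follows.

*Proof of (b).* Condition on all samples but $i$. The projection $\Pi$ has corank $o(d)$, so Hanson–Wright gives
$$v(t)X_i=\bar Vt/\alpha+o(|t|/\alpha),\qquad n\langle v(t),Hv(t)\rangle=(1+o(1))\langle t,\bar Vt\rangle/\alpha.$$
Lemma A.2 then handles the truncated part of $\nabla^2F_i$.

The Gaussian vector $(v(t)X_j)_{j\ne i}$ has coordinates of standard deviation $O(|t|\sqrt d/n)$ and covariance of norm $O(|t|^2/n)$. By Gaussian concentration its $\ell^4$ norm is at most $Cn^{1/4}|t|\sqrt d/n$. By Cauchy–Schwarz and (9), the rest of the Hessian is at most
$$C_\varepsilon\sum_{j\in S(U)\setminus i}|\zeta_j(U)|\,|v(t)X_j|^2\le C_\varepsilon|t|^2/\alpha^2,$$
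which is negligible for large $\alpha$. These bounds extend to all $t$ because $v(t)$ is linear in $t$.

*Proof of (c).* Let $U(0)$ minimize $F_i$ on $\mathcal U_i$. It is independent of $X_i$, so $|\delta(U(0))|\le C\varrho\Lambda$. By (L), the segment $U(0)+uv(t)$, $|u|\le1$, lies in $\mathcal U_i$. So the derivative of $F_i$ along $v(t)$ vanishes at $U(0)$. Take $U(t)=U(0)+v(t)$ and apply (b) with a smaller $\eta$. ∎

Let $\hat U$ minimize $F+\mathcal E$ on $\mathcal U$. By (L) it is interior to $\mathcal B'$. By (3), for every $U\in\mathcal U$,
$$Q(\hat U)+\ell_i(\hat U)\le Q(U)+\ell_i(U)+C\omega.\tag{11}$$
We now show that $\hat h=h_i(\hat U)$ is interior to $B_{\tau_i}$ whenever $i\in I$. In both cases below, $|\ell_i(U)|\le C(\Lambda+|\delta(U)|)$ for such $i$.

### 4. The case $\alpha=o(\Lambda)$

This covers part (iii), and part (ii) with $\kappa=0$. Take $M=1$. Choose $\beta>0$ small, then $\beta'\ll\beta$, then $\eta\ll\beta'^2$. Constants in this section do not depend on these three numbers. Put $L=\beta'\Lambda/\alpha$, so that $L\to\infty$ and $\Lambda=o(\alpha L^2)$.

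Let $B_\pm=\{h:\pm h_1\ge0\}$. Let $\mathcal T$ be the unit ball around the point with $h_1=-L$, $y_1=\beta\Lambda$ and all other coordinates zero. Then
$$d^{1-C\beta^2}\le|I|\le d^{1-c\beta^2}.$$
Apply Lemma C.1(a) with $t=c_0\alpha L\,\delta/|\delta|$ and $c_0$ small. It gives
$$Q(U)\ge c\,\alpha L\,|\delta(U)|\quad\text{if }U\in\mathcal U_i\text{ and }|\delta(U)|\ge L/4.\tag{12}$$

If $\tau_i=-$, then $U(0)\in\mathcal U$. So (11) and (12) force $|\delta(\hat U)|<L/4$, and $\hat h_1\le-L/2$.

If $\tau_i=+$, let $e$ be the unit vector of the coordinate $h_1$, and let $t_+=\alpha L\bar V^{-1}e$. Then $U(2t_+)\in\mathcal U$, so (11) and (12) give $|\delta(\hat U)|\le CL$ and $Q(\hat U)\le C\alpha L^2$. In particular $y_{i1}(\hat U)\ge\beta\Lambda/2$.

Put $v=v(t_+)$, so that $vX_i=L(e+O(\eta))$. From $Q(\hat U-v)\ge0$ and Lemma C.1(b), we get $\langle\nabla F_i(\hat U),v\rangle\le C\alpha L^2$. If $\hat h_1=0$, then
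$$\langle\nabla(F+\mathcal E)(\hat U),v\rangle\le\big(C\beta'+C\eta-\sigma'(0)\beta+o(1)\big)\Lambda L<0.$$
But $v$ is a feasible direction, which contradicts minimality. Hence $\hat h_1>0$.

### 5. The case $0<\kappa<1$

**Lemma C.2.** *For every $\beta>0$ there are a cluster $k$ and a point $\zeta^\circ=(h^\circ,y^\circ)$ with $0<\|\zeta^\circ\|_k\le1+\beta$ such that the following holds. Let $A=\{j:h^\circ_j=0\}$, and let $V_A$ be the corresponding block of $V_k$. For some $\bar h\in\mathbb R^A$, the function*
$$\phi(h)=\tfrac12(h-\bar h)^\top V_A^{-1}(h-\bar h)-2y^\circ_A\cdot\sigma(h),\qquad h\in\mathbb R^A,$$
*has finitely many global minimizers, and at least two.*

*Proof.* Start from a maximizer in (1), scaled so that $\Gamma_k(\zeta^\circ)=\|\zeta^\circ\|_k=1$. Perturb $y_A^\circ$ slightly so that its entries are nonzero, keeping $\Gamma_k=1$. Then
$$\mathsf M=V_A^{-1}-2\|\sigma''\|_\infty\operatorname{diag}|y_A^\circ|$$
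is positive semidefinite and singular.

Slightly decreasing $|y^\circ_j|$ intersects the kernel with the hyperplane where coordinate $j$ vanishes. So we may assume that the kernel is a line, spanned by a vector whose first coordinate, say, is nonzero. The submatrix without that coordinate is then positive definite. Now slightly increase $|y_1^\circ|$, so that $\mathsf M$ acquires a negative direction.

We have $\nabla^2\phi\succeq\mathsf M$, with equality somewhere because $\sigma''$ is odd. So $\phi$ is not convex, but it is uniformly convex in the coordinates other than the first. Minimizing over those leaves a coercive analytic function of one variable. Hence the minimizers are finite in number.

Suppose the minimizer were unique for every $\bar h$. It would then be continuous in $\bar h$ and at bounded distance from $\bar h$, so by Brouwer's theorem it would take every value. Changing $\bar h$ adds an affine function to $\phi$. So $\phi$ would have a supporting hyperplane at every point and be convex, a contradiction. ∎

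Take $\beta$ with $\kappa(1+\beta)<1$. Pick two minimizers $h^\pm$ and disjoint closed balls around them that contain no other minimizer. Let $B_\pm$ be the set of $h\in\mathbb R^p$ with $h_A$ in the corresponding ball. Let $\mathcal T$ be the ball of radius $\eta$ around $\alpha\zeta^\circ+(\bar h,0)$, with $\bar h$ extended by zeros.

The covariance of $\zeta_j(U_0)$ tends to $\Omega_k$, so
$$|I|=d^{\,1-\kappa^2\|\zeta^\circ\|_k^2+o(1)}.$$

Now $\alpha\asymp\Lambda$. Fix $M$ large enough for the vectors $t$ used below, before choosing $\eta$. The units outside $A$ are saturated, so for bounded $\delta(U)$,
$$\ell_i(U)/\alpha=c_*-2y_A^\circ\cdot\sigma(h_{i,A}(U))+o(1),$$
where $c_*$ is a constant. For $h\in\mathbb R^A$, let $t(h)$ equal $\alpha V_A^{-1}(h-\bar h)$ on the coordinates $h_A$ and zero elsewhere.

By Lemma C.1(c), the point $U(t(h^{\tau_i}))$ lies in $\mathcal U$. So (11) gives
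$$Q(\hat U)+\ell_i(\hat U)\le\alpha(c_*+\min\phi+C\eta).$$
Lemma C.1(a) with $t=\alpha\delta/|\delta|$ then shows that $|\delta(\hat U)|\le C$. Applying it again with $t=t(\hat h_A)$,
$$Q(\hat U)+\ell_i(\hat U)\ge\alpha(c_*+\phi(\hat h_A)-C\eta).$$
Thus $\phi(\hat h_A)\le\min\phi+C\eta$. For small $\eta$ this excludes the boundary of the ball.

### 6. Counting

Take a union bound over $i\in J$. For each $\tau$, w.h.p. and uniformly in $\tau$, no constraint is active, so $\hat U$ is a local minimum of $F+\mathcal E$. By Markov's inequality, w.h.p. this holds for more than half of all $\tau$. We obtain more than $2^{|I|-1}$ local minima with distinct sign patterns on $I$.

If two patterns differ at $i$, the values of $\sigma(h_i)$ differ by at least a constant. The weights are then at least $c/\sqrt d$ apart. Moreover, some pair $\tau,-\tau$ both succeed, and by Lemma A.1(a) their weights are at least $c\sqrt{|I|/n}$ apart. Taking $\beta$ small gives all the lower bounds in Theorem II.3.

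It remains to show that at most one of these minima is global. Since $U_0U_0^\top$ has eigenvalues at least $c$ and $\varrho$ is small, (3) shows that different patterns give different fitted values $(f_{b,U}(\tilde x_i))_i$.

Now fix the $\tilde x_i$. The quantity $\inf_{b,U}\hat{\mathcal R}-\sum|x_i|^2$ is a finite concave function of $(x_i)$, and every global minimizer yields the supergradient $-2(f_{b,U}(\tilde x_i))_i$. The conditional law of $(x_i)$ has a density, so almost surely the supergradient is unique. All global minimizers therefore have the same fitted values. ∎

## Appendix D: Proof of Corollary II.4

### 1. Population landscape

In the cluster with mean $\pm\mu$ we have $r=\pm\Delta\mu/\nu^2+z$, where $z\sim\mathsf N(0,s^2\Delta\nu^{-2}I_d)$ is independent of $\tilde x$. With $m=u\cdot\mu$, $q=|u|^2$ and $h=am+\nu\sqrt q\,g$,
$$\mathcal R=q\,\mathbb E\sigma(h)^2-\frac{2\Delta m}{\nu^2}\mathbb E\sigma(h),\qquad2\partial_q\mathcal R=\mathbb E[(1+g^2)\sigma(h)^2]-2\Delta m\,\mathbb E\sigma''(h).$$
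The second identity uses Gaussian integration by parts. Since $\sigma''$ is odd and negative on $(0,\infty)$, we have $m\,\mathbb E\sigma''(h)\le0$. So $\partial_q\mathcal R>0$ for $u\ne0$.

All critical points are therefore multiples of $e=\mu/|\mu|$. At such a point the Hessian acts on $e^\perp$ as multiplication by $2\partial_q\mathcal R$.

Along the line, $\partial_t^2\mathcal R(te)=-4a\Delta|\mu|^2/\nu^2<0$ at $t=0$. For $t>0$,
$$\tfrac12\partial_t\mathcal R(te)=N(t)-\Delta|\mu|\nu^{-2}D(t),\qquad N=t\,\mathbb E[\sigma(h)\psi(h)],\quad D=\mathbb E\psi(h)>0.$$
The ratio $N/D$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$.

**Lemma D.1.** $(N/D)'>0$.

*Proof.* Let $w=|h|$ and $\vartheta=a|\mu|/(\nu^2t)$. For odd $f$ we have $\mathbb Ef(h)=\mathbb E[f(w)\sigma(\vartheta w)]$. Let $\mathbb P_1$ and $\mathbb P_2$ be the law of $w$ reweighted by $\sigma(w)\psi(w)$ and by $\sigma(\vartheta w)\psi(w)$. Then
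$$t\big(\log(N/D)\big)'=\mathbb E_2\Big[1-\frac{w\psi'}\psi\Big]+\frac{\mathbb E\,k(w)}{\mathbb E[\sigma\psi]},\qquad k=w(\sigma\psi)'\ge w\sigma'\sigma\,(3-2w\sigma).\tag{13}$$
Since $\psi'=2\sigma'(1-w\sigma)$ and $\sigma\ge w\sigma'$, the bracket is positive, and it exceeds $1$ for $w\ge3/2$. So the first term exceeds $\mathbb P_2(w\ge3/2)$.

*Case $\mathbb Ew^2\le2/3$.* We claim that $k(w)\ge0.13\,w^2(1-w^2/2)$.

- For $w\le\sqrt2$, use $\operatorname{sech}w\ge1-w^2/2$. The remaining factor $\operatorname{sech}(w)(\sigma/w)(3-2w\sigma)$ is decreasing and exceeds $0.14$ at $\sqrt2$.
- For $\sqrt2\le w\le1.6$ we have $w\sigma<3/2$, so $k\ge0$.
- For $w\ge1.6$ we have $k\ge-0.151\,w(2w-3)$. Also $0.151(2w-3)\le0.13\,w(w^2/2-1)$, by comparing values and derivatives at $1.6$.

A Gaussian variable satisfies $\mathbb Ew^4\le3(\mathbb Ew^2)^2$. Hence $\mathbb Ek\ge0$.

*Case $\mathbb Ew^2>2/3$.* The function $\psi$ is concave on $[0,1]$ and at least $1$ on $[1,\infty)$, so $\psi\ge\min(w,1)$. We have $k\ge0$ for $w\le3/2$. For larger $w$,
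$$k\ge-4w(2w-3)e^{-2w}\sigma\ge-\sigma\psi/6.$$
So the second term of (13) is at least $-\mathbb P_1(w\ge3/2)/6$. It suffices to show that $\mathbb P_2(w\ge3/2)\ge\mathbb P_1(w\ge3/2)/6$.

If $\vartheta\le1$, this holds because $\sigma(\vartheta w)/\sigma(w)$ is nondecreasing.

If $\vartheta>1$, then $\sigma(w)\le\sigma(\vartheta w)\le1$. Using $\sigma\ge\psi/2$,
$$\frac{d\mathbb P_2}{d\mathbb P_1}\ge\frac{\mathbb E[\sigma\psi]}{\mathbb E\psi(w)}\ge\frac12\,\mathbb E\psi(w).$$
Let $w'\le w$ be the multiple of $w$ with $\mathbb Ew'^2=2/3$. Then $\mathbb E\psi(w)\ge\mathbb E[w'^2-w'^4/4]\ge1/3$. ∎

Thus the critical points of $\mathcal R$ are $0$ and $\pm u_\star$, and $\pm u_\star$ are non-degenerate minima. At $u_\star$ we have $V_k=\nu^2/c_\perp$ and $\operatorname{Var}(y\mid h,k)=s^2\Delta t_\star^2/\nu^2$. With $\|\sigma''\|_\infty=4/(3\sqrt3)$, this gives (2).

### 2. Empirical landscape

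*Large weights.* We have
$$\langle\nabla\ell,u\rangle=2\psi(h)(|u|^2\sigma(h)-y)\ge2|u|^2\sigma(h)^2-4|y|.$$
For $|u|\ge1$, also $\sigma(h)^2\ge\sigma(h/|u|)^2$. Lemma A.1 then gives $\langle\nabla F,u\rangle\ge n(c|u|^2-C|u|)$, while $|\langle\nabla\mathcal E,u\rangle|\le C\alpha\omega|u|^2$. So $\hat{\mathcal R}$ is coercive and has no critical point with $|u|\ge C$.

*Small weights.* Lemma A.1(c) applies to every term of $\nabla^2\ell[e,e]$ except $-2y\sigma''(h)(e\cdot\tilde x)^2$. Since $e$ is a fixed vector, Cauchy–Schwarz bounds the empirical and population averages of that term by $C|u|$. So $\nabla^2(F+\mathcal E)[e,e]<0$ on a fixed small ball around $0$.

*Remaining weights.* Away from $0$ and $\pm u_\star$, the gradient $\nabla\mathcal R$ is bounded away from zero on bounded sets. The bound is uniform in $d$, because $\mathcal R$ is a fixed function of $(m,q)$. Lemma A.1(c) excludes critical points there. This proves (a), and (c) follows from Theorem II.3(i).

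For (b), bounded gradient-flow trajectories of an analytic function converge, by Łojasiewicz's theorem [21]. The time-one map of the flow is a local diffeomorphism. For such a map, the points that converge to a fixed point with an expanding direction form a null set [22]. So almost every trajectory converges to a critical point with positive semidefinite Hessian.

By (3), the test error at such a point is $\mathbb E|r|^2+\mathcal R(u)+o(1)$. Finally, $\mathcal R$ is even and Lipschitz on $\mathcal B$. ∎

## Appendix E: Proof of Proposition III.1

The elimination of $b$ and the bound (3) are unchanged by averaging over the noise. For unit $v$, the quantity $\mathbb E_\xi\nabla^2\ell[v,v]$ is a continuous function of $(Ux,vx)$ and of the inner products between the rows of $U$ and $v$.

Since
$$y=(a^{-1}-b_0)h-a^{-1}\sqrt\Delta\,U\xi$$
and $h\sigma''(h)$ is bounded, we have $|y_j\sigma''(h_j)|\le C(1+|U\xi|)$. By (5) with $\chi=1$,
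$$|\mathbb E_\xi\nabla^2\ell[v,v]|\le C(1+|vx|^2).$$

Lemma A.1(c) therefore applies to the full Hessian as well as to the gradient, with no truncation. For $\alpha\ge\alpha_0$, the averaged loss is strongly convex on $\mathcal B$ and its gradient points outward on the boundary. It has exactly one critical point there.

In Example 1, the three estimates of Appendix D.2 hold equally after averaging. So this point and its mirror image are the only local minima, and both are global. ∎
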